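# When can the inner relaxation be dropped in an iterative approach to mixed equilibrium and fixed point problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anchored algorithm of Yao, Liou and Kang for a mixed equilibrium problem and a $\kappa$-strict pseudo-contraction $S$ relaxes twice. It replaces $S$ by $\gamma I+(1-\gamma)S$ with $\gamma\ge\kappa$, and it averages the result with the current iterate, with weight $\beta_n$. We study the range $0\le\gamma<\kappa$. To a monotone bifunction $F$ we attach an index $\chi(F)\in[0,1]$. If $\sup\beta_n<\chi(F)$ and the step sizes vary slowly, strong convergence holds under an explicit inequality which, apart from the case of equality, is necessary even for $F=0$. The index equals $1$ exactly when the resolvents of $F$ are proximal mappings. It exceeds $1-8/m^2$ when $F$ is $m$-cyclically monotone, and the order $m^{-2}$ is optimal. For bifunctions on the whole space we prove two converses. First, $\chi(F)$ is the exact threshold once demicontractive mappings and one dummy variable are allowed. Second, Mann's condition $\beta>\kappa$ suffices for $\gamma=0$, all strict pseudo-contractions and all constant forward operators if and only if the resolvents are proximal.

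**MSC:** 47J25; 47H05; 47H09

**Keywords:** mixed equilibrium problem; strictly pseudo-contractive mapping; cyclic monotonicity; relaxation; strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given a bifunction $F:C\times C\to\mathbb R$ and an $\alpha$-inverse-strongly monotone mapping $A:C\to H$, we write $MEP$ for the set of $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Given also $S:C\to C$, we look for a point of $\Omega=\operatorname{Fix}(S)\cap MEP$.

Takahashi and Takahashi [1] obtained a strongly convergent method for nonexpansive $S$. For a $\kappa$-strict pseudo-contraction, Yao, Liou and Kang [2] put $S_\gamma=\gamma I+(1-\gamma)S$ and considered

$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-(\alpha_nu_n+(1-\alpha_n)x_n)\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S_\gamma z_n.\end{cases} \tag{1.2}$$

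They proved strong convergence to $\operatorname{Proj}_\Omega(\lim u_n)$ under conditions that include $\gamma\ge\kappa$ and $\lambda_{n+1}-\lambda_n\to0$.

Mann's iteration for a strict pseudo-contraction needs only one relaxation, with weight above $\kappa$ [3], whereas (1.2) has two. We ask when the outer one can do the work of both. The difficulty is that $\beta_n$ multiplies $x_n$, while $S$ is evaluated at $z_n$. Throughout, we put

$$k=\frac{\kappa-\gamma}{1-\gamma},\qquad \mu_n=\frac{\lambda_n}{2\alpha-\lambda_n},$$

and we drop the subscript of a constant parameter.

The best general tool that we know is the composition rule for conically averaged mappings of Bartz, Dao and Phan [4, Theorem 2.7]; see also [5]. It shows that the step of (1.2) without anchor is averaged if

$$k\,(1+1/\beta+\mu)<1. \tag{1.3}$$

For $\gamma=0$ this forces $\kappa<1/2$. Abbas and Attouch [6] studied the case without $A$ and without anchor, with a proximal mapping as resolvent. Their continuous flow converges without any restriction on $k$, but their discrete scheme is treated only for $\gamma>\kappa$, in the present notation.

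We introduce an index $\chi(F)$ and prove that, for weights below it and slowly varying steps, (1.3) can be replaced by

$$k\,(1/\beta+\mu)<1. \tag{1.4}$$

Up to the case of equality, this is the exact condition for $F=0$, so the equilibrium step then costs nothing. For $\gamma=0$ and $A=0$ it is Mann's condition $\beta>\kappa$. We estimate $\chi(F)$ for $m$-cyclically monotone bifunctions. We also prove converses for individual bifunctions when $C=H$, and we show that the slow variation of $\lambda_n$ cannot be omitted.

The inequality that defines $\chi(F)$ expresses the validity of a one-step multiplier of the kind used by Zames and Falb [7]. For gradients such inequalities are known; see [8] for the role of a potential and [9] for their use in optimization. Our term $\Phi_n$ below takes the place of the Bregman term in the Lyapunov function of [6]. The last step of the convergence proof is in the manner of Maingé [10].

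## 2 Preliminaries

A mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. A constant mapping has this property for every $\alpha>0$.

For $0\le\kappa<1$, the mapping $S$ is a *$\kappa$-strict pseudo-contraction* if $\kappa I+(1-\kappa)S$ is nonexpansive. It is *$\kappa$-demicontractive* if it has a fixed point and

$$2\langle x-p,x-Sx\rangle\ge(1-\kappa)\|x-Sx\|^2,\quad\forall x\in C,\ p\in\operatorname{Fix}(S).$$

In that case $\operatorname{Fix}(S)$ is closed and convex, since $\kappa I+(1-\kappa)S$ is quasi-nonexpansive. A $\kappa$-strict pseudo-contraction with a fixed point is $\kappa$-demicontractive, and $I-S$ is then demiclosed at $0$ [3].

Every bifunction below satisfies:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

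We call $F$ *$m$-cyclically monotone* if $\sum_{i=1}^mF(x_i,x_{i+1})\le0$ whenever $x_i\in C$ and $x_{m+1}=x_1$.

**Lemma 2.1** [11, 12] *For $z\in C$ let $Bz=\{v: F(z,y)\ge\langle v,y-z\rangle,\ \forall y\in C\}$, and let $Bz=\emptyset$ otherwise. Then $B$ is maximal monotone, and the resolvent of $F$ is $T_\lambda=(I+\lambda B)^{-1}$.*

Thus $z_n=T_{\lambda_n}(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n)$ in (1.2). Applying the lemma to the bifunction in (1.1) shows that $A+B$ is maximal monotone, with zero set $MEP$.

**Lemma 2.2** [13] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_n\sigma_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $a_n\to0$.*

The *cyclic index* $\chi(F)$ is the largest $\eta\in[0,1]$ such that

$$\eta\sum_{i=1}^{N-1}\langle v_i-v_0,z_{i+1}-z_0\rangle\le\sum_{i=1}^{N}\langle v_i-v_0,z_i-z_0\rangle \tag{2.1}$$

for all $N\ge1$ and all $v_i\in Bz_i$, $0\le i\le N$. By monotonicity, the admissible $\eta$ form a closed interval containing $0$. The index is unchanged by translations and by adding a constant to $B$.

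We call $F$ *potential* if $B$ is the subdifferential of a proper lower semicontinuous convex function, that is, if the $T_\lambda$ are proximal mappings. Examples are $F=0$ and $F(x,y)=f(y)-f(x)$. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 2.3**

(i) *$\chi(F)=1$ if and only if $F$ is potential.*

(ii) *If $F$ is $m$-cyclically monotone with $m\ge3$, and $M=\lfloor m^2/8\rfloor$, then $\chi(F)\ge M/(M+1)>1-8/m^2$.*

(iii) *For $0<\vartheta\le\pi/2$, the bifunction $F_\vartheta(x,y)=\langle e^{i\vartheta}x,y-x\rangle$ on $\mathbb C$ has index $\cos\vartheta$. Moreover, $F_{\pi/m}$ is $m$-cyclically monotone.*

*Proof* (i) For $\eta=1$, (2.1) reads $\sum_{i=0}^N\langle v_i,z_{i+1}-z_i\rangle\le0$ with $z_{N+1}=z_0$. By Rockafellar's theorem [14], a maximal monotone operator has this property exactly when it is a subdifferential.

(ii) After a translation and the subtraction of $\langle v_0,y-x\rangle$ from $F$, we may assume $z_0=v_0=0$. Put $z_i=v_i=0$ for all integers $i\notin[1,N]$. Since $8j(m-2j)=m^2-(4j-m)^2$, there is an integer $j\ge1$ with $j(m-2j)=M$. Put $L=m-2j\ge1$ and

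$$U(z)=\sum_{l=0}^{j-1}F\Big(\frac ljz,\frac{l+1}jz\Big),\qquad D(z)=\sum_{l=1}^{j}F\Big(\frac ljz,\frac{l-1}jz\Big).$$

For $0<l<j$, the two terms with first argument $lz/j$ have a nonnegative sum by (H1) and (H4). Hence

$$U(z_i)+D(z_i)\ge F(0,z_i/j)+F\big(z_i,(1-1/j)z_i\big)\ge-\frac1j\langle v_i,z_i\rangle .$$

Go from $0$ to $z_i$ in $j$ equal steps, then through $z_{i+1},\dots,z_{i+L}$, and back to $0$ in $j$ equal steps. This cycle has $m$ edges, so

$$U(z_i)+\sum_{l=i}^{i+L-1}F(z_l,z_{l+1})+D(z_{i+L})\le0 .$$

Sum over $i\in\mathbb Z$ and use $F(z_l,z_{l+1})\ge\langle v_l,z_{l+1}-z_l\rangle$. We obtain $M\sum_i\langle v_i,z_{i+1}-z_i\rangle\le\sum_i\langle v_i,z_i\rangle$, which is (2.1) with $\eta=M/(M+1)$.

(iii) The inequality $\langle e^{i\vartheta}x,y\rangle\le\frac12(|x|^2+|y|^2)$ gives $\chi\ge\cos\vartheta$. Taking $z_0=0$ and $z_l=e^{il\vartheta}$ for $1\le l\le N$, and letting $N\to\infty$, gives the reverse inequality. The last assertion is known; see [15]. Indeed, the discrete Fourier transform reduces it to $\cos(\pi/m-2\pi l/m)\le\cos(\pi/m)$ for $l\in\mathbb Z$. □

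**Lemma 2.4** *Suppose that $\chi=\chi(F)>0$, $0\in B0$, $v_n\in Bz_n$ and $0\le\eta_n\le\chi$. Then there are numbers $\Phi_n\ge0$ with*

$$\langle v_{n+1}-\eta_nv_n,z_{n+1}\rangle=\Phi_{n+1}-(\eta_n/\chi)\Phi_n .$$

*Proof* Define $\Phi_n$ by this recursion, starting from $\Phi_0=\langle v_0,z_0\rangle$. By (2.1) with base point $(0,0)$,

$$\Psi_{l,n}=\sum_{i=l}^n\langle v_i,z_i\rangle-\chi\sum_{i=l}^{n-1}\langle v_i,z_{i+1}\rangle\ge0,\qquad l\le n.$$

We have $\Psi_{l,n+1}=\Psi_{l,n}+\langle v_{n+1}-\chi v_n,z_{n+1}\rangle$ and

$$\Phi_{n+1}=\frac{\eta_n}\chi\big(\Phi_n+\langle v_{n+1}-\chi v_n,z_{n+1}\rangle\big)+\Big(1-\frac{\eta_n}\chi\Big)\Psi_{n+1,n+1}.$$

By induction, $\Phi_n$ is a convex combination of $\Psi_{0,n},\dots,\Psi_{n,n}$. □

## 3 Main results

We prove the convergence theorem first, and then examine its hypotheses.

**Theorem 3.1** *Let $F$ satisfy* (H1)–(H4) *and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Let $S:C\to C$ be a $\kappa$-strict pseudo-contraction or, more generally, a $\kappa$-demicontractive mapping with $I-S$ demiclosed at $0$. Suppose that $\Omega\ne\emptyset$, $0\le\gamma<\kappa$, and*

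- (r1) *$u_n\to u\in H$;*
- (r2) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (r3) *$0<c\le\beta_n\le d<\chi(F)$;*
- (r4) *$\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\lambda_{n+1}-\lambda_n\to0$;*
- (r5) *$\limsup_n k\,(1/\beta_n+\mu_n)<1$.*

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ given by* (1.2) *converges strongly to $p=\operatorname{Proj}_\Omega u$.*

*Proof* Translate by $p$, subtract the constant $Ap$ from $A$, and add $\langle Ap,y-x\rangle$ to $F$. This preserves (1.2) and the index. We may therefore assume that $p=0$, $A0=0$, $0\in B0$, and $\langle u,w\rangle\le0$ for $w\in\Omega$. All estimates below are for large $n$. The symbol $o(1)$ denotes null sequences that depend only on the parameters and on $\sup\|u_n\|$.

Put $\rho_n=1-\beta_n$ and

$$g_n=Ax_n,\quad h_n=\alpha_n(x_n-u_n),\quad s_n=z_n-S_\gamma z_n,\quad y_n=z_n+h_n,\quad r_n=x_n-y_n .$$

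By Lemma 2.1, $r_n=\lambda_n(g_n+v_n)$ for some $v_n\in Bz_n$. Let $\eta_n=\beta_n\lambda_n/\lambda_{n+1}$. By (r3) and (r4), $\eta_n-\beta_n\to0$ and $\limsup\eta_n<\chi(F)$. Define $e_n$ and $f_n$ by

$$\rho_ne_n=\lambda_{n+1}(g_{n+1}-\eta_ng_n),\qquad \rho_nf_n=\lambda_{n+1}(v_{n+1}-\eta_nv_n).$$

Then

$$x_{n+1}=\beta_nx_n+\rho_n(z_n-s_n),\qquad r_{n+1}=\beta_nr_n+\rho_n(e_n+f_n). \tag{3.1}$$

Subtracting gives $y_{n+1}+\rho_nf_n=y_n-\rho_nh_n-\rho_n(s_n+e_n)$. Taking squared norms and using $y_n-\rho_nh_n=z_n+\beta_nh_n$, we get

$$\begin{aligned}\|y_{n+1}\|^2={}&\|y_n\|^2-2\rho_n\langle y_n,h_n\rangle+\rho_n^2\|h_n\|^2-2\rho_n\langle z_n+\beta_nh_n,s_n+e_n\rangle\\&+\rho_n^2\|s_n+e_n\|^2-2\rho_n\langle z_{n+1}+h_{n+1},f_n\rangle-\rho_n^2\|f_n\|^2 .\end{aligned} \tag{3.2}$$

We estimate the three inner products that involve $z_n$ or $z_{n+1}$. Demicontractivity gives

$$2\langle z_n,s_n\rangle\ge(1-k)\|s_n\|^2. \tag{3.3}$$

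Lemma 2.4, applied to a tail of the sequence, gives $\Phi_n\ge0$ with

$$\rho_n\langle z_{n+1},f_n\rangle=\lambda_{n+1}\Phi_{n+1}-\frac{\beta_n}{\chi(F)}\lambda_n\Phi_n. \tag{3.4}$$

For the third, consider the quadratic form $Q(x,g)=\langle x,g\rangle-\alpha\|g\|^2$ on $H\times H$. Put $X_n=(x_n,g_n)$ and $q_n=Q(X_n)$. Inverse-strong monotonicity gives $q_n\ge0$ and $Q(X_{n+1}-X_n)\ge0$. Therefore

$$\begin{aligned}Q(X_{n+1}-\eta_nX_n)&=\eta_nQ(X_{n+1}-X_n)+(1-\eta_n)(q_{n+1}-\eta_nq_n)\\&\ge(1-\eta_n)(q_{n+1}-\eta_nq_n).\end{aligned}$$

By (3.1), the two components of $X_{n+1}-\eta_nX_n$ are

$$(1-\eta_n)z_n-\rho_ns_n+(\beta_n-\eta_n)(r_n+h_n)\quad\text{and}\quad \rho_ne_n/\lambda_{n+1}.$$

Multiply the last inequality by $2\lambda_{n+1}/(1-\eta_n)$. Since $\rho_n/(1-\eta_n)\to1$ and $2\alpha/\lambda_{n+1}=1+1/\mu_n+o(1)$, we find

$$\begin{aligned}2\rho_n\langle z_n,e_n\rangle\ge{}&2\lambda_{n+1}q_{n+1}-2\beta_n\lambda_nq_n+\rho_n\big(2\langle s_n,e_n\rangle+(1+1/\mu_n)\|e_n\|^2\big)\\&-o(1)\big(\|s_n\|^2+\|e_n\|^2+\|r_n\|^2+\|h_n\|^2\big).\end{aligned} \tag{3.5}$$

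Insert (3.3)–(3.5) in (3.2). Apart from the error terms, the terms quadratic in $(s_n,e_n)$ add up to $-\rho_n(W_n-k\|s_n\|^2)$, where

$$W_n=\beta_n\|s_n+e_n\|^2+\|e_n\|^2/\mu_n .$$

By the Cauchy–Schwarz inequality, $\|s_n\|^2\le(1/\beta_n+\mu_n)W_n$. Hence (r5) bounds $W_n-k\|s_n\|^2$ from below by a fixed positive multiple of $\|s_n\|^2+\|e_n\|^2$.

Put $R_n=2\lambda_n(\Phi_n+q_n)\ge0$ and $\theta=d/\chi(F)<1$. Applying Young's inequality to $\langle h_n,s_n+e_n\rangle$ and $\langle h_{n+1},f_n\rangle$, we obtain constants $\varepsilon,K>0$ such that

$$\begin{aligned}\|y_{n+1}\|^2+R_{n+1}\le{}&\|y_n\|^2+\theta R_n-2\rho_n\langle y_n,h_n\rangle-2\varepsilon\big(\|s_n\|^2+\|e_n\|^2+\|f_n\|^2\big)\\&+K\big(\|h_n\|^2+\|h_{n+1}\|^2\big)+o(1)\|r_n\|^2 .\end{aligned}$$

By (3.1), $\|r_{n+1}\|^2\le d\|r_n\|^2+2\|e_n\|^2+2\|f_n\|^2$. Consequently

$$E_n=\|y_n\|^2+R_n+\varepsilon\|r_n\|^2-K\|h_n\|^2$$

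satisfies

$$\begin{aligned}E_{n+1}\le{}& E_n-(1-\theta)R_n-\big(\varepsilon(1-d)-o(1)\big)\|r_n\|^2-2\varepsilon\|s_n\|^2\\&-2\rho_n\langle y_n,h_n\rangle+2K\|h_n\|^2 .\end{aligned}$$

Let $t_n=\rho_n\alpha_n$, so that $t_n\to0$ and $\sum t_n=\infty$. From $h_n=\alpha_n(y_n+r_n-u_n)$ we get

$$\|h_n\|^2\le o(1)\,t_n\big(\|y_n\|^2+\|r_n\|^2+1\big)$$

and

$$-2\rho_n\langle y_n,h_n\rangle\le t_n\big(-\tfrac32\|y_n\|^2+2\|r_n\|^2+2\langle u_n,y_n\rangle\big).$$

Also $E_n\le\|y_n\|^2+R_n+\varepsilon\|r_n\|^2$. It follows that, for some $\delta>0$,

$$E_{n+1}\le(1-t_n)E_n+t_n\sigma_n,\qquad \sigma_n=2\langle u_n,y_n\rangle+o(1)-\frac\delta{t_n}\big(\|r_n\|^2+\|s_n\|^2\big), \tag{3.6}$$

and

$$E_n\ge\tfrac12\big(\|y_n\|^2+\varepsilon\|r_n\|^2\big)-o(1). \tag{3.7}$$

By (3.7), $\sigma_n\le\frac12E_n+K'$ for a constant $K'$. So (3.6) shows that $E_n$ is bounded above. Thus $y_n$, $r_n$ and $x_n$ are bounded, and $h_n\to0$.

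Suppose that $\limsup\sigma_n>0$. Pass to a subsequence on which $\sigma_n$ stays above a positive number and $y_n\rightharpoonup w$. On it, the definition of $\sigma_n$ forces $r_n\to0$ and $s_n\to0$. Hence $z_n\rightharpoonup w$ and $z_n-Sz_n\to0$, so $w\in\operatorname{Fix}(S)$. Moreover,

$$\|Az_n+v_n\|\le\|z_n-x_n\|/\alpha+\|r_n\|/a\to0,$$

and the maximal monotonicity of $A+B$ gives $w\in MEP$. Then $\limsup\sigma_n\le2\langle u,w\rangle\le0$ on the subsequence, a contradiction.

Lemma 2.2, applied to the positive parts of $E_n$ and $\sigma_n$, now gives $\limsup E_n\le0$. By (3.7), $x_n=y_n+r_n\to0$. □

Lemma 2.3 yields the following two cases.

**Corollary 3.2** *Let $F$ be potential, let $A$ be $\alpha$-inverse-strongly monotone, and let $S$ be a $\kappa$-strict pseudo-contraction with $0<\kappa<1$ and $\Omega\neq\emptyset$. Assume* (r1), (r2), (r4), *$0<c\le\beta_n\le d<1$, and*

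$$\limsup_n\kappa\,(1/\beta_n+\mu_n)<1.$$

*Then* (1.2) *with the update $x_{n+1}=\beta_nx_n+(1-\beta_n)Sz_n$ converges strongly to $\operatorname{Proj}_\Omega u$. For $u_n=0$ the limit is the minimum norm element of $\Omega$. If $A$ is constant, the displayed condition can be replaced by $\liminf\beta_n>\kappa$, and $[a,b]$ can be any compact interval in $(0,\infty)$.*

**Corollary 3.3** *If $F$ is $m$-cyclically monotone, $m\ge3$, then Theorem 3.1 holds with the bound $d<\chi(F)$ replaced by $d<M/(M+1)$, where $M=\lfloor m^2/8\rfloor$.*

We turn to necessity. We say that (1.2) *fails* for given data and given $\gamma,\beta_n,\lambda_n$ if $\Omega\ne\emptyset$ and $x_n\not\to\operatorname{Proj}_\Omega u$ for some $x_0$, some constant anchor $u_n=u$, and some $\{\alpha_n\}$ satisfying (r2).

**Proposition 3.4** *Let $C=H=\mathbb R^2$, $\gamma\in[0,1)$ and $\beta_n=\beta\in(0,1)$. In each of the following cases,* (1.2) *fails for some linear $\kappa$-strict pseudo-contraction $S$.*

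(i) *The numbers $\kappa>\gamma$ and $\lambda\in(0,2\alpha)$ are given with $k(1/\beta+\mu)>1$, $F=0$, and $A$ is a suitable linear $\alpha$-inverse-strongly monotone mapping. If only $k(1+1/\beta+\mu)>1$, the same holds with a suitable monotone $F$.*

(ii) *$F=F_\vartheta$ with $\cos\vartheta<\beta$, $A=0$, and $\kappa,\lambda$ are suitably chosen so that* (r4) *and* (r5) *hold.*

(iii) *$F$ is a suitable potential bifunction, $A=0$, and $\lambda_n$ alternates between two values, chosen together with $\kappa$ so that* (r5) *holds.*

*Proof* Put $\rho=1-\beta$, $u_n=0$ and $S=(e^{i\psi}-\kappa)/(1-\kappa)$, where $e^{i\psi}\ne1$. This is a $\kappa$-strict pseudo-contraction, $\Omega=\{0\}$, and

$$S_\gamma=1+\frac{e^{i\psi}-1}{1-k}.$$

In (i) and (ii), the step of (1.2) with $\alpha_n=0$ is multiplication by a complex number $\zeta$. If $|\zeta|>1$ and $\sup\alpha_n$ is small, every nonzero orbit is unbounded.

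(i) For real $\xi,\omega$ and small $\varepsilon>0$, take

$$\psi=(1-k)\varepsilon,\qquad A=\frac{1-e^{2i\alpha\xi\varepsilon/\lambda}}{2\alpha},\qquad F(x,y)=\Big\langle-\frac{i\omega\varepsilon}\lambda x,y-x\Big\rangle .$$

Then $\zeta=\beta+\rho S_\gamma(1-\lambda A)/(1-i\omega\varepsilon)$, and expansion gives

$$|\zeta|^2=1-\rho\varepsilon^2\big(\beta(1+\xi+\omega)^2+\xi^2/\mu+\omega^2-k\big)+O(\varepsilon^3).$$

For $\omega=0$, the minimum of the bracket over $\xi$ is $(1/\beta+\mu)^{-1}-k$. Its minimum over both variables is $(1+1/\beta+\mu)^{-1}-k$. This proves both assertions.

(ii) Take $\psi=\vartheta$. For $k=\beta$ we have $\zeta=\beta+(e^{i\vartheta}-\beta)/(1+\lambda e^{i\vartheta})$, so

$$|\zeta|^2=1+2\lambda(\beta-\cos\vartheta)+O(\lambda^2).$$

Fix a small $\lambda$, and then $k$ slightly below $\beta$, with $|\zeta|>1$. As $A=0$, we can take $\alpha$ so large that (r4) and (r5) hold.

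(iii) Let $F(x,y)=\frac12(y_2^2-x_2^2)$, so that $T_\lambda=\operatorname{diag}(1,(1+\lambda)^{-1})$. Let $N$ be the rotation by $\psi$, where $\cos\psi=-\beta/2$, and let $P=\operatorname{diag}(1,0)$. Take $\lambda_{2n}=b$ and $\lambda_{2n+1}=a$. As $k\uparrow\beta$, $a\downarrow0$, $b\uparrow\infty$ and $\sup\alpha_n\to0$, the matrices of the double steps tend uniformly to

$$W=N\big(\beta(I-P)+NP\big).$$

Here $\det W=\det(I+W)=-\beta^2/2$. Thus $W$ has one eigenvalue below $-1$ and one in $(0,1)$. In eigencoordinates, all matrices close to $W$ preserve the cone $|w_2|\le|w_1|$ and, on it, multiply $|w_1|$ by at least a fixed factor greater than $1$. Fix the parameters close to their limits and then take $\alpha$ large. Condition (r5) holds, and there are unbounded orbits. □

By (i), neither (1.4) nor, for general monotone $F$, (1.3) can be weakened beyond the case of equality. By (iii), the slow variation in (r4) is needed. By (ii) and Corollary 3.3, the best bound on $d$ for the class of $m$-cyclically monotone bifunctions lies in

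$$\Big[\frac{M}{M+1},\ \cos\frac\pi m\Big].$$

It equals $1/2$ for $m=3$, and its distance from $1$ has exact order $m^{-2}$.

The next theorem shows that the index is also the threshold for an individual bifunction. For $F$ on $H\times H$, define $\widetilde F((x,s),(y,t))=F(x,y)$ on the space $H\times\mathbb R$. Its operator is $B\times\{0\}$, so $\chi(\widetilde F)=\chi(F)$.

**Theorem 3.5** *Let $C=H$, $\gamma\in[0,1)$ and $\chi(F)<\beta<1$. Then there are a constant $A$, a step size $\lambda$, and a Lipschitz $\kappa$-demicontractive mapping $S$ of $H\times\mathbb R$, with $\kappa>\gamma$ and $I-S$ demiclosed at $0$, such that* (r4) *and* (r5) *hold and* (1.2) *fails for $\widetilde F$ with $\beta_n=\beta$.*

*Proof* Choose a family that violates (2.1) with $\eta=\beta$, and let $A$ be the constant $(-v_0,0)$. After the normalization used in Theorem 3.1, we have $z_0=v_0=0$ and $A=0$. Reading indices modulo $N+1$, we have

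$$\sum_i\langle v_{i+1}-\beta v_i,z_{i+1}\rangle<0.$$

Hence, for a small $\lambda>0$, the numbers

$$c_i=\|z_{i+1}+\lambda(v_{i+1}-\beta v_i)\|^2-\|z_{i+1}\|^2$$

have a negative mean $\bar c$. The cyclic system $R_{i+1}=R_i-c_i+\bar c$ is solvable, and by adding a constant we can make $R_i>\|z_i\|^2$. Put $t_i=(R_i-\|z_i\|^2)^{1/2}$ and

$$\tilde z_i=(z_i,t_i),\qquad \tilde x_i=(z_i+\lambda v_i,t_i),\qquad w_i=\big(z_{i+1}+\lambda(v_{i+1}-\beta v_i),t_{i+1}\big).$$

Then $\|w_i\|<\|\tilde z_i\|$. A small change of the $t_i$ preserves this and makes the $\tilde z_i$ distinct. If $T$ denotes the resolvent of $\widetilde F$ with parameter $\lambda$, then

$$T\tilde x_i=\tilde z_i,\qquad \tilde x_{i+1}=\beta(\tilde x_i-\tilde z_i)+w_i .$$

Choose $r>0$ and $\tau\in(0,1)$ such that the balls of radius $2r$ about the $\tilde z_i$ are disjoint and $\|w_i\|<\tau(\|\tilde z_i\|-2r)$. Let $\varphi_i$ be Lipschitz functions with values in $[0,1]$, supported in these balls and equal to $1$ on the concentric balls of radius $r$. Then $G=\sum_i\varphi_iw_i$ satisfies $\|Gz\|\le\tau\|z\|$ everywhere. With $\rho=1-\beta$, define $S$ by

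$$G=\beta I+\rho S_\gamma,\quad\text{that is,}\quad I-G=\rho(1-\gamma)(I-S).$$

Since $\|z-Gz\|\ge(1-\tau)\|z\|$, the only fixed point of $S$ is $0$, and $I-S$ is demiclosed at $0$. Furthermore,

$$2\langle z,z-Gz\rangle\ge\|z-Gz\|^2+(1-\tau^2)\|z\|^2\ge\frac2{1+\tau}\|z-Gz\|^2 .$$

So $S$ is $\kappa$-demicontractive with $1-\kappa$ slightly larger than $\rho(1-\gamma)$. This means $0<k<\beta$, and (r4) and (r5) hold for large $\alpha$.

Take $u_n=0$, $x_0=\tilde x_0$, and $\alpha_n$ so small that $\alpha_n(\max_i\|\tilde x_i\|+r)\le\rho r/4$. Suppose that $\|x_n-\tilde x_n\|\le r/2$. Then the point $z=T((1-\alpha_n)x_n)$ is within $r$ of $\tilde z_n$, so $x_{n+1}=\beta(x_n-z)+w_n$. Since $I-T$ is nonexpansive,

$$\|x_{n+1}-\tilde x_{n+1}\|\le\beta\big(r/2+2\alpha_n\|x_n\|\big)\le r/2 .$$

By induction the orbit stays within $r/2$ of the cycle. Since $\|\tilde x_i\|\ge\|T\tilde x_i\|>2r$, it does not tend to $0$. □

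Finally, potential bifunctions can be recognized with strict pseudo-contractions alone and without a dummy variable.

**Theorem 3.6** *Let $C=H$ and suppose that $F$ is not potential. For every $\gamma\in[0,1)$ and $\lambda>0$ there are a constant $A$, an affine strict pseudo-contraction $S$ and $\beta_0<1$ such that* (1.2) *fails whenever $\lambda_n=\lambda$ and $\beta_n\in(\beta_0,1)$.*

*Proof* Write $T=T_\lambda$. For a two-dimensional subspace $V$ and $y\in H$, the Lipschitz map $w\mapsto P_VT(y+w)$ on $V$ is differentiable almost everywhere. Suppose that all these derivatives are symmetric. By Green's formula, the circulation of $T$ around every triangle vanishes. So $T$ is a gradient, and of a convex function because $T$ is monotone. A nonexpansive gradient of a convex function is a proximal mapping [16], which contradicts the hypothesis.

Hence we can choose $V$ and $y$ so that the derivative $L$ at $w=0$ exists and is not symmetric. As $L$ is monotone and not symmetric, $\det L>0$. Let $J$ be the right-angle rotation of $V$ for which $\operatorname{tr}(JL)>0$. Both eigenvalues of $JL$ have positive real part. So there are an inner product $\langle\cdot,\cdot\rangle_*$ on $V$ and $K>0$ with

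$$\langle KJLw,w\rangle_*\ge3\|w\|_*^2,\quad\forall w\in V.$$

Put $p=Ty$ and $A\equiv(p-y)/\lambda$, so that $p\in MEP$. Define $S$ by $S_\gamma z=p+KJP_V(z-p)$. Then $I-S$ is strongly monotone and Lipschitz, hence inverse-strongly monotone. Thus $S$ is a strict pseudo-contraction and $\Omega=\{p\}$.

Take $u_n=p$ and $0\ne x_0-p\in V$. The vectors $w_n=x_n-p$ stay in $V$ and satisfy

$$w_{n+1}=\beta_nw_n+(1-\beta_n)KJP_V\big(T(y+(1-\alpha_n)w_n)-Ty\big).$$

With $\beta_0=K/(K+1)$, the second term is shorter than the first, so no $w_n$ vanishes. If $w_n\to0$, then

$$w_{n+1}=w_n+(1-\beta_n)\big(KJLw_n-w_n+o(\|w_n\|)\big).$$

This gives $\langle w_{n+1},w_n\rangle_*>\|w_n\|_*^2$ for large $n$. Hence $\|w_n\|_*$ eventually increases, a contradiction. □

Combining Corollary 3.2 with Theorem 3.6 gives the following characterization.

**Corollary 3.7** *Let $C=H$ and let $F$ satisfy* (H1)–(H4). *The following are equivalent.*

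(i) *$F$ is potential.*

(ii) *Let $S$ be any $\kappa$-strict pseudo-contraction with $0<\kappa<1$ and $A$ any constant mapping, with $\Omega\ne\emptyset$. For all constants $\beta\in(\kappa,1)$ and $\lambda>0$ and all $x_0$, algorithm* (1.2) *with $\gamma=0$ converges strongly to $\operatorname{Proj}_\Omega u$ under* (r1) *and* (r2).

**Remark 3.8** We have not settled the boundary cases $d=\chi(F)$ and equality in (1.4), or the exact bound on $d$ for $m$-cyclically monotone bifunctions with $m\ge4$. We also do not know whether $S$ in Theorem 3.5 can always be taken to be a strict pseudo-contraction.
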